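# A Short Proof of the Structure Theorem for Expected-Utility Planning with Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk-sensitive planner may wish to maximize the expected utility of its total reward while keeping that reward above a threshold with certainty. Ermon, Gomes, Selman and Vladimirsky proved that, in a finite Markov Decision Process, some optimal policy is deterministic and remembers only the accumulated reward. For goal-directed infinite horizon problems with strictly negative rewards, it can also be taken stationary.

We give a self-contained proof that obtains both statements by iterating one inequality. It uses no auxiliary decision process, no correspondence between policies, and no bound on the time to reach a goal. The Dynamic Programming equations follow as a by-product, and the infinite horizon statement extends to all non-positive rewards.

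## Keywords

Markov Decision Processes, Expected Utility, Worst-Case Constraints

## 1. INTRODUCTION

In a Markov Decision Process (MDP), a plan determines only a distribution over total rewards. A planner can express its attitude to risk through a utility function, through a lower bound that every outcome must respect, or through both. Ermon et al. [4] study the combination. Their main result, reached in their Sections 4.4 and 5.2, says that whenever the bound can be met:

* For a finite horizon, some policy that is optimal among all feasible randomized history-dependent policies chooses its action as a function of the time, the state and the accumulated reward.
* For an infinite horizon, with strictly negative rewards outside a set of goal states, the time can be dropped as well.

They also show that these policies can be computed by Dynamic Programming, with pruning based on max-min values.

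In this paper, we derive the result from one observation: whatever a policy does after its first move is again a policy. The optimal value is therefore at most the best expected optimal value one step later. We iterate this inequality along the policy that always takes the best step. That policy depends on time only through the number of steps left, so for an infinite horizon it is stationary by construction.

The proof consists of Lemmas 1 and 2 and the short deductions of Theorems 1 and 2. It invokes no outside result.

## 2. RELATED WORK

The proof in [4], which builds on Liu's thesis [7], is a reduction. It constructs an MDP on state–wealth pairs, maps histories and policies in both directions, shows that values are preserved, and then quotes the existence of optimal deterministic Markov policies. For the infinite horizon, it truncates the problem and proves separately that the truncated values do not depend on time. We keep its encoding of the constraint by a utility of $-\infty$ and need none of these other steps.

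Later work on related problems also uses reductions. Bäuerle and Rieder [1] treat general utilities through an MDP with an extended state space. Bruyère et al. [2] minimize expected path cost under a worst-case bound by unfolding the graph, restricting it to the safe region, and solving the resulting problem. McMahan and Zhu [8] handle budgets that apply at every step with an augmented MDP and a combination of forward and backward induction.

The closest arguments are classical, and the technique used here comes from them. Playing actions that conserve the optimal value goes back to Dubins and Savage [3]. The optimality of such play for non-positive additive rewards belongs to Strauch's negative dynamic programming [11], and our Theorem 2 adapts the textbook proof of that fact [10]. Kreps [5, 6] extended this theory to expected utility, including conserving, memoryless and stationary strategies. Our contribution is a shorter route to the theorem of [4], and we claim no new principle of dynamic programming.

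There are two natural self-contained alternatives. The first is backward induction on state–wealth pairs, as in [9]. For a finite horizon alone it is about as short as our proof, but the infinite horizon then requires an argument that the recursion terminates or converges to the optimal value. The second establishes the optimality equation and then iterates it, as in [10]. The usual proof of one direction of that equation joins together $\varepsilon$-optimal continuations. We use only the other direction, so we need neither a termination argument nor that construction.

## 3. PROBLEM DEFINITION

An MDP has a finite state set $S$, finite non-empty action sets $A_s$, transition probabilities $P(s'|s,a)$ and real rewards $r(s,a,s')$. The horizon is $T\in\{0,1,\dots,\infty\}$. We use the conventions $0\cdot(-\infty)=0$ and $\infty-t=\infty$ for finite $t$.

**Policies.** A policy $\pi$ assigns to every history $h_t=(s_0,a_0,\dots,s_t)$ a distribution $\pi(\cdot|h_t)$ on $A_{s_t}$. Its *continuation* after $(s,a)$ is the policy $\pi^{s,a}(\cdot|h)=\pi(\cdot|s,a,h)$.

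The agent starts in a state $s$ with a fixed initial wealth $w\in\mathbb R$. Its wealth at time $t$ is

$$w_t=w+\sum_{k<t}r(s_k,a_k,s_{k+1}),$$

which is a function of $h_t$. The problem of [4] is the case $w=0$.

**Utility Functions.** Let $u:\mathbb R\to\mathbb R\cup\{-\infty\}$. For finite $n$, the value of $\pi$ is the finite sum

$$v_n^\pi(s,w)=\mathbb E^{s,w,\pi}[u(w_n)].$$

Whenever the horizon is infinite, we assume:

> **(N)** All rewards are non-positive and $u$ is non-decreasing.

Then $v_n^\pi$ is non-increasing in $n$, and as in [4] we set $v_\infty^\pi=\lim_n v_n^\pi$.

The optimal values are $V_n(s,w)=\sup_\pi v_n^\pi(s,w)$. By these definitions,

$$V_0(s,w)=u(w),\qquad V_\infty(s,w)\le u(w). \tag{1}$$

For finite $n$ we also have $V_n(s,w)<+\infty$, since there are finitely many histories of length $n$.

Conditioning on the first move gives, for $1\le n\le\infty$,

$$v_n^\pi(s,w)=\sum_{a\in A_s}\pi(a|s)\sum_{s'\in S}P(s'|s,a)\,v_{n-1}^{\pi^{s,a}}\big(s',\,w+r(s,a,s')\big). \tag{2}$$

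The case $n=\infty$ follows from the finite case by taking limits in the finite sum.

## 4. FINITE HORIZON PROBLEMS

We state the two lemmas of this section for every horizon, so that Section 5 can use them unchanged.

### 4.1 Worst-Case Constraints

Fix a non-decreasing $U:\mathbb R\to\mathbb R$ and a threshold $L\in\mathbb R$. For finite $T$, a policy is *feasible* from $(s,w)$ if $w_T>L$ almost surely. For $T=\infty$, it is feasible if $w_t>L$ almost surely for every $t$. The *constrained problem* is to maximize the value under $U$ over feasible policies. Following [4], put

$$U_e(x)=\begin{cases}U(x)&x>L,\\-\infty&x\le L.\end{cases}$$

LEMMA 1. *A policy is feasible exactly when its value under $U_e$ is finite, and that value then equals its value under $U$. Hence, if a feasible policy exists, every optimal policy for $U_e$ solves the constrained problem.*

PROOF. An infeasible policy has $\mathbb E[U_e(w_t)]=-\infty$ at $t=T$, or at some finite $t$ when $T=\infty$. Its value is therefore $-\infty$. For a feasible policy, $U_e$ and $U$ agree almost surely in the expectations that define the value. The common value is a finite sum of reals if $T$ is finite, and lies in $[U(L),U(w)]$ if $T=\infty$. □

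### 4.2 Optimality Conditions

We return to a general $u$. For $1\le n\le\infty$, let

$$Q_n(s,w,a)=\sum_{s'\in S}P(s'|s,a)\,V_{n-1}\big(s',\,w+r(s,a,s')\big).$$

Let $f_n(s,w)$ be the first action, in a fixed ordering of the finite set $A_s$, that maximizes $Q_n(s,w,\cdot)$. The *greedy policy* $\pi^*$ for horizon $T$ plays

$$a_t=f_{T-t}(s_t,w_t),\qquad 0\le t<T. \tag{3}$$

Its actions beyond the horizon are irrelevant.

LEMMA 2. *For every $(s,w)$ and every integer $t$ with $1\le t\le T$,*

$$V_T(s,w)\ \le\ \max_{a\in A_s}Q_T(s,w,a)\ \le\ \mathbb E^{s,w,\pi^*}\big[V_{T-t}(s_t,w_t)\big]. \tag{4}$$

PROOF. Each continuation value in (2) is at most the corresponding $V_{n-1}$. So $v_n^\pi(s,w)$ is at most an average of the numbers $Q_n(s,w,a)$, and hence at most the largest of them. Taking the supremum over $\pi$ gives

$$V_n(s,w)\le Q_n\big(s,w,f_n(s,w)\big). \tag{5}$$

Apply (5) at $(s_t,w_t)$ with $n=T-t\ge1$. Under $\pi^*$, its right side is the conditional expectation of $V_{T-t-1}(s_{t+1},w_{t+1})$ given $h_t$. Therefore $m_t=\mathbb E^{s,w,\pi^*}[V_{T-t}(s_t,w_t)]$ is non-decreasing in $t$. Inequality (4) is $m_0\le m_1\le m_t$. □

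THEOREM 1. *Let $T\ge1$ be finite. For every $u$ and every $(s,w)$, the deterministic policy (3) is optimal, and*

$$V_T(s,w)=\max_{a\in A_s}\sum_{s'\in S}P(s'|s,a)\,V_{T-1}\big(s',\,w+r(s,a,s')\big). \tag{6}$$

*With $u=U_e$, this policy solves the constrained problem whenever a feasible policy exists.*

PROOF. Take $t=T$ in (4). By (1), the right side is $v_T^{\pi^*}(s,w)$, which is at most $V_T(s,w)$. So equality holds throughout. The last claim follows from Lemma 1. □

### 4.3 Policy Computation and Pruning

Equation (6), with base case $V_0(s,w)=u(w)$, is the Dynamic Programming recursion of [4]. From a given initial pair it visits finitely many pairs, and it yields the actions (3) as maximizers.

For pruning, let $d_n^\pi(s)$ be the smallest total of the first $n$ rewards that has positive probability under $\pi$ from $s$. Let $d_n^*(s)=\sup_\pi d_n^\pi(s)$. A policy is feasible for horizon $n$ exactly when $w+d_n^\pi(s)>L$. For $u=U_e$, Lemma 1 therefore gives

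$$V_n(s,w)=-\infty\iff w+d_n^*(s)\le L.$$

Thus the pruning test of [4] removes precisely the pairs of value $-\infty$.

## 5. INFINITE HORIZON

Throughout this section $T=\infty$ and (N) holds.

### 5.1 Properties of the Optimal Policy

Since $\infty-t=\infty$, the greedy policy (3) applies the same rule at every step.

THEOREM 2. *From every $(s,w)$, the deterministic policy $a_t=f_\infty(s_t,w_t)$ is optimal, and (6) holds with $T=\infty$. With $u=U_e$, this policy solves the constrained problem whenever a feasible policy exists.*

PROOF. By (1), the right side of (4) is at most $\mathbb E^{s,w,\pi^*}[u(w_t)]=v_t^{\pi^*}(s,w)$. Letting $t\to\infty$,

$$V_\infty(s,w)\le\max_{a\in A_s}Q_\infty(s,w,a)\le v_\infty^{\pi^*}(s,w)\le V_\infty(s,w).$$

The last claim follows from Lemma 1. □

This completes the proof of the main result of [4]. The goal states of that paper are the special case of absorbing states with reward zero. We used neither their presence nor strict negativity of the other rewards.

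### 5.2 Finiteness and Computation

The remaining infinite horizon statements of [4] are not needed above, but they are quickly recovered. Fix $\delta>0$ such that every non-zero reward is at most $-\delta$.

**Finite values.** Only finitely many sums of rewards exceed any given real bound, because such a sum has boundedly many non-zero terms. Hence the max-min value $d^*(s)=\sup_\pi\inf_n d_n^\pi(s)$, when finite, is attained by some policy. Under that policy $w_n\ge w+d^*(s)$ almost surely for all $n$, so

$$u\big(w+d^*(s)\big)\le V_\infty(s,w)\le u(w).$$

The optimal value is thus finite whenever the left side is. The same observation shows that a feasible policy visits finitely many wealth levels. The constrained optimum of Theorem 2 can therefore be stored as a finite table.

**Finite computation.** Suppose, as in [4], that goal states are absorbing with reward zero, that all other rewards are strictly negative, and that $u=-\infty$ below $L$. Choose an integer $N\ge0$ with $w-N\delta<L$. For $w=0$, the choice $N=\lfloor |L|/\delta\rfloor+1$ works.

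After $N$ steps, each trajectory is at a goal or has wealth below $L$. In both cases $u(w_n)=u(w_N)$ for all $n\ge N$. Hence $v_\infty^\pi(s,w)=v_N^\pi(s,w)$ for every policy, and $V_\infty(s,w)=V_N(s,w)$.

For the same reason, recursion (6) with $T=\infty$ has depth at most $N$ if it returns the utility of the current wealth at a goal or below $L$. It computes $f_\infty$ directly.

## 6. STOCHASTIC SHORTEST PATHS

In the routing application of [4], each traversal of an edge has an independent random cost with finite support. Take as state the current vertex together with the last cost paid, take rewards to be negated costs, and make the destinations absorbing with reward zero.

Transition probabilities and rewards out of a state do not depend on the last cost, so neither does $Q_\infty$. With one tie-breaking order per vertex, Theorem 2 shows that the next edge can be chosen optimally from the current vertex and the total cost so far. This holds for every non-decreasing utility and every attainable worst-case bound. Costs need only be non-negative, so zero-cost cycles are allowed.

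## 7. CONCLUSIONS

We proved the structure theorem of [4] at full strength by iterating inequality (5). The two horizons differ only in the last line, where we use $V_0(s,w)=u(w)$ in one case and $V_\infty(s,w)\le u(w)$ in the other.

The second bound is what makes greedy play safe over an infinite horizon, and it can fail with positive rewards. Suppose utility is linear and the agent may either wait for reward $0$ or stop for reward $1$. Both actions are then greedy, but waiting forever is not optimal.
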